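# Incremental truncated higher-order singular value decompositions of analytic data: an error barrier and a convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the incremental algorithms iT-HOSVD and iST-HOSVD on tensors whose slices are equispaced samples of a power series. A fixed fraction of the slices is used for initialization, the truncation rank is $(R,\dots,R)$, and the spatial ranks of the data are at most $R$. The $j$th coefficient of the series is bounded by $\exp(-\gamma_1-\dots-\gamma_j)$, where $\log 2\le\gamma_1\le\gamma_2\le\cdots$, so the batch error decays at least geometrically in $R$. We prove that the worst-case incremental error, over all such series and all sampling rates, tends to zero as $R\to\infty$ if and only if $\sum_j(\gamma_j/j)^2$ diverges. For the coefficient bound $\rho^{-j}$, upper and lower bounds that agree up to constant factors in the exponent show that the benefit of a larger rank ends at $R\approx\log^2\rho$. The lower bound combines Chebyshev polynomials with a degree argument.

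**Keywords** SVD updating · Incremental algorithm · Truncated higher-order singular value decomposition · Lower bound · Brouwer degree

**Mathematics Subject Classification** 15A69 · 41A25 · 65F55

## 1 Introduction

Videos and time-dependent simulations produce tensors that grow by one slice at a time. The standard tools for compressing a tensor, the T-HOSVD [6] and the ST-HOSVD [18], need all slices at once. Zeng, Ng and Jiang [19] proposed incremental versions, iT-HOSVD and iST-HOSVD, which keep the truncation rank fixed and treat the temporal mode by SVD updating [4].

The error bounds of [19, Theorems 2 and 3] contain a sum of residuals, one for each new slice. The authors conclude that accuracy is governed by the variation of the data, and in their experiments stable data give errors close to those of the batch algorithms. The residuals, however, depend on the computed bases. This leaves open how regular the data must be for a large rank to guarantee a small error, however finely time is sampled.

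For matrices, the incremental SVD is analyzed in [2, 5], and its error is expressed through the discarded singular values in, for example, [17]. Variants that truncate by a tolerance have the bounds of [11, 20], but their rank is not fixed. At fixed rank the method is known to fail on some inputs: Desai, Ghashami and Phillips [8] use a stream that switches abruptly to an orthogonal subspace, and Arora et al. [1] use a two-point distribution. In dynamical low-rank approximation, crossings of singular values are a known source of failure [12, 15].

These examples do not settle the question for analytic data. There the $R$th singular value is exponentially small in $R$, so losing one direction at that level need not matter, and an important direction cannot vanish on an initial time interval. To our knowledge, no rank-independent lower bound has been given for such data. We show that a sequence of $R$ near-crossings can move the lost direction from the bottom of the spectrum to the top.

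Our contributions concern equispaced samples of a power series, a fixed initial fraction, and spatial ranks not exceeding the truncation rank.

1. We characterize the coefficient bounds, among those described in the abstract, for which the two algorithms converge uniformly in the data and the sampling rate. For the bound $\exp(-j^p)$, $p\ge1$, the condition is $p\ge3/2$.
2. When the condition fails, we construct for each rank $R\ge2$ a polynomial curve on which the relative error is as close to one as desired at all sufficiently fine sampling rates. Its norm is bounded below independently of $R$.
3. For the bound $\rho^{-j}$, we determine the worst-case error up to a constant factor and constants in the exponent.

Section 2 fixes the setting and Sect. 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

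Vectors, matrices and tensors are written $\mathbf a$, $\mathbf A$ and $\mathcal A$, and $\mathbf A_{(n)}$ is the mode-$n$ unfolding. The Euclidean and Frobenius norms are $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. Singular values are in decreasing order, and $\operatorname{tail}_r(\mathbf A)^2=\sum_{j>r}\sigma_j(\mathbf A)^2$.

Fix a sequence $\log2\le\gamma_1\le\gamma_2\le\cdots$ and put
$$M_0=1,\qquad M_j=\exp(-\gamma_1-\dots-\gamma_j).$$
The class $\mathscr F$ consists of the curves
$$\mathcal B(\tau)=\sum_{j\ge0}\mathcal B_j\tau^j,\qquad \mathcal B_j\in\mathbb R^{I_1\times\dots\times I_{N-1}},\quad\|\mathcal B_j\|\le M_j .$$
The data tensor $\mathcal A$ has the slices $\mathcal B(l/L)$, $l=1,\dots,L$. We assume $N\ge3$ and use the truncation rank $(R,\dots,R)$, where $2\le R\le I_n$.

Fix $\theta\in(0,1)$. The algorithms are initialized by the HOSVD of the first $k_0=\lfloor\theta L\rfloor$ slices, and we always assume $k_0\ge R$. The experiments on real data in [19] use $\theta=1/10$. Arithmetic is exact, and ties between singular values may be broken arbitrarily. For an output $\bar{\mathcal A}$ we set
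$$\mathrm{Err}=\frac{\|\mathcal A-\bar{\mathcal A}\|}{\sqrt L},\qquad \mathrm{sp}(\mathcal A)^2=\frac1L\sum_{n=1}^{N-1}\operatorname{tail}_R(\mathbf A_{(n)})^2 .$$

Let $\mathbf f(\tau)=\operatorname{vec}\mathcal B(\tau)$ and $\mathbf a_l=L^{-1/2}\mathbf f(l/L)$, and let $\mathbf A_k$ have the rows $\mathbf a_1^\top,\dots,\mathbf a_k^\top$. Deleting the terms of degree at least $d$ changes $\mathbf f$ by at most $2M_d$ on $[0,1]$. Hence
$$\operatorname{tail}_d(\mathbf A_k)\le2M_d.\tag{1}$$

### 2.2 Incremental SVD

Both algorithms compute the same temporal factor $\mathbf U_k\in\mathbb R^{k\times R}$, which has orthonormal columns. The matrix $\mathbf X_k=\mathbf U_k^\top\mathbf A_k$ is the scaled unfolding of the auxiliary tensor of [19]. An update takes the SVD of $\mathbf X_{k-1}$ with the row $\mathbf a_k^\top$ appended and drops the last singular triplet. If $\mathbf y_k$ is the dropped right singular vector times its singular value, then
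$$\mathbf X_k^\top\mathbf X_k+\mathbf y_k\mathbf y_k^\top=\mathbf X_{k-1}^\top\mathbf X_{k-1}+\mathbf a_k\mathbf a_k^\top,\qquad\mathbf X_k\mathbf y_k=\mathbf 0 .$$

Let $\varepsilon_k=\|\mathbf A_k-\mathbf U_k\mathbf X_k\|$. Summation gives the standard relations (cf. [5, 17])
$$\mathbf X_k^\top\mathbf X_k+\sum_{k_0<l\le k}\mathbf y_l\mathbf y_l^\top\preceq\mathbf A_k^\top\mathbf A_k,\tag{2}$$
$$\varepsilon_k^2=\|\mathbf A_k\|^2-\|\mathbf X_k\|^2=\operatorname{tail}_R(\mathbf A_{k_0})^2+\sum_{k_0<l\le k}\|\mathbf y_l\|^2.\tag{3}$$
By Weyl's inequalities,
$$\sigma_r(\mathbf X_l)^2\ge\sigma_r(\mathbf X_k)^2\ge\sigma_r(\mathbf A_k)^2-\varepsilon_k^2\qquad(l\ge k,\ r\le R).\tag{4}$$
They also give $\|\mathbf y_l\|\le\sigma_{R+1}(\mathbf A_l)$, so (1) and (3) imply
$$\varepsilon_L\le2\sqrt L\,M_R.\tag{5}$$

### 2.3 iT-HOSVD and iST-HOSVD

The output of either algorithm has its temporal fibers in the range of $\mathbf U_L$, so $\mathrm{Err}\ge\varepsilon_L$. The iST-HOSVD applies the ST-HOSVD to the spatial modes of the auxiliary tensor. The temporal projection does not increase the spatial singular values. The bound [18, Theorem 6.5] of the squared ST-HOSVD error by the sum of the squared tails therefore gives
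$$\mathrm{Err}^2\le\varepsilon_L^2+\mathrm{sp}(\mathcal A)^2\qquad\text{for iST-HOSVD}.\tag{6}$$

The iT-HOSVD obtains each spatial factor from a separate incremental SVD. If $\mathrm{sp}(\mathcal A)=0$, these discard nothing, and both algorithms have $\mathrm{Err}=\varepsilon_L$. We define their common *worst-case error*
$$W_R=\sup\{\mathrm{Err}:\ \mathcal B\in\mathscr F,\ \mathrm{sp}(\mathcal A)=0\},$$
where the supremum also runs over the sizes $I_n$ and $L$ and over the choices at ties. On these data the batch T-HOSVD and ST-HOSVD have $\mathrm{Err}\le2M_R$ by (1).

### 2.4 Polynomials and degree

The Chebyshev polynomial $T_d$ satisfies $T_d(1+2\sinh^2y)=\cosh(2dy)$, and hence $T_d(1+2x)\le e^{2d\sqrt x}$ for $x\ge0$. Its recurrence gives $|T_d(w)|\le7^d$ for complex $|w|\le3$. If $p$ has degree at most $d$ and $|p|\le1$ on $[0,k]$, the inequalities of Markov and Chebyshev [3] state that $|p'|\le2d^2/k$ on $[0,k]$ and $|p|\le T_d(1+2x)$ on $[0,(1+x)k]$.

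We use the following standard properties of the Brouwer degree at the value $\mathbf 0$; see [7] for background.

- A map of nonzero degree has a zero.
- The degree is additive over disjoint open sets that contain all zeros.
- The degree is constant along a homotopy on the sections of a relatively open set, provided that the zeros in that set form a compact set.
- On a cube, the degree of $\Phi$ equals that of $\Phi/\|\Phi\|$ on the boundary, which can be computed near the preimage of any one point.

## 3 Approximation error bounds

The main result is a criterion similar in form to the Denjoy–Carleman criterion for quasi-analyticity.

**Theorem 1** *If $\sum_j(\gamma_j/j)^2=\infty$, then $W_R\to0$ as $R\to\infty$. Otherwise $\inf_{R\ge2}W_R>0$.*

It follows from two quantitative statements.

**Theorem 2** *For $\delta\in(0,1)$ there are $c>0$ and positive integers $C,D_0$, depending only on $\theta$ and $\delta$, with the following property. Suppose that $D\ge D_0$ is an integer and*
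$$\sum_{j>D}(\gamma_j/j)^2\le c.\tag{7}$$
*Then for every $R\ge2$ there is a polynomial curve in $\mathscr F$ such that, for all sufficiently large $L$, we have $\mathrm{sp}(\mathcal A)=0$ and the outputs of both algorithms satisfy*
$$\|\mathcal A-\bar{\mathcal A}\|\ge(1-\delta)\|\mathcal A\|,\qquad L^{-1/2}\|\mathcal A\|\ge M_{CD}.$$
*Moreover, $\mathcal A$ is within $\delta\|\mathcal A\|$ of a tensor of rank one.*

**Theorem 3** *There is a constant $C$, depending only on $\theta$, such that the following hold for every curve in $\mathscr F$ and every $L$.*

*(a) $\varepsilon_L\le e^{Cd^2}M_d$ for $1\le d\le R$.*

*(b) If $D\ge1$ is an integer and $\sum_{D<j\le R/4}(\gamma_j/j)^2\ge C$, then $\varepsilon_L\le2M_D$.*

**Corollary 1** *Let $M_j=\rho^{-j}$ with $\rho\ge2$, and put $R_*=\min\{R,\log^2\rho\}$. There are $c,C>0$, depending only on $\theta$, such that*
$$\rho^{-CR_*}\le W_R\le C\rho^{-cR_*}.$$

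Here $1/\rho$ measures the variation of the data. At fixed $R$, Theorem 3(a) gives the batch order $\rho^{-R}$ as $\rho\to\infty$, which supports the observations of [19] on stable data. At fixed $\rho$, no rank brings the worst-case error below $\exp(-C\log^3\rho)$.

Convergence also fails for $M_j=a^j/j!$ with $0<a\le1/2$, a class of entire functions of arbitrarily small exponential type. For $M_j=\exp(-j^p)$, $p\ge1$, the series behaves like $\sum j^{2p-4}$, which gives the threshold $p=3/2$. The criterion does not involve $\theta$, so initializing with 99% of the slices does not change it.

The idea behind the series is that a direction can be lost only when the gap below its singular value closes. A polynomial of degree $j$ that is bounded on the past needs time about $(\gamma_j/j)^2$ to grow by the factor $e^{\gamma_j}$. The series is the total time needed to cross all the gaps.

**Remark 1** Theorem 2 also applies to i-HOSVD [16], which has the same factor matrices as iT-HOSVD [19, Remark 2]. It is a statement about the truncated update, and does not cover all one-pass methods. For example, Frequent Directions [13] shrinks the singular values and finds a near-optimal subspace on every input. Our curve depends on $R$, and by (5) the number $L$ must grow at least like $M_R^{-2}$. The theorem rules out uniform guarantees but does not say that failure is typical.

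**Remark 2** By (6), Theorem 3 bounds the error of iST-HOSVD even if $\mathrm{sp}(\mathcal A)>0$. Inequality (6) is false for iT-HOSVD. Take $N=3$, $\theta=1/10$, $k_0>100$ and $\mathcal B(\tau)=M_1R^{-1/2}\operatorname{diag}(\mathbf I_R/10,\tau\mathbf I_R)$. All spatial Gram matrices are diagonal, and the first block is retained initially and at every update. Thus $\mathrm{Err}\ge M_1/\sqrt3$, whereas $\varepsilon_L=0$ and $\mathrm{sp}(\mathcal A)=\sqrt2M_1/10$.

## 4 Upper bounds

The first lemma, which is used for both bounds, says that the update is reliable across a gap. Its proof rests on a standard estimate of principal angles.

**Lemma 1** *Let $k_0\le k\le k'\le L$, $0\le r\le R$ and $\xi=\operatorname{tail}_r(\mathbf A_{k'})$. If $r=0$ or $\sigma_r(\mathbf A_k)^2>\varepsilon_k^2+2\xi^2$, then $\varepsilon_{k'}^2\le\varepsilon_k^2+2\xi^2$.*

*Proof* For $r=0$ use (2) and (3). Otherwise let $k<l\le k'$, and let $\mathbf P$ and $\mathbf Q$ project onto the $r$ leading right singular vectors of $\mathbf A_{k'}$ and $\mathbf X_l$, respectively. By (2),
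$$\sigma_r(\mathbf X_l)\|\mathbf Q(\mathbf I-\mathbf P)\|_2\le\|\mathbf X_l(\mathbf I-\mathbf P)\|\le\xi,$$
and $\sigma_r(\mathbf X_l)^2>2\xi^2$ by (4). The projectors have equal rank, so
$$\|\mathbf P(\mathbf I-\mathbf Q)\|_2^2=\|\mathbf Q(\mathbf I-\mathbf P)\|_2^2\le1/2.$$
Since $\mathbf Q\mathbf y_l=\mathbf 0$, we get $\|\mathbf y_l\|^2\le2\|(\mathbf I-\mathbf P)\mathbf y_l\|^2$. Sum over $l$ and apply (2) and (3). □

The next lemma limits the speed at which a gap can close. The passage from a grid to an interval by Markov's inequality is classical [10].

**Lemma 2** *If $d\ge1$, $x\ge0$ and $4d^2\le k\le k'\le\min\{L,(1+x)k\}$, then*
$$\operatorname{tail}_r(\mathbf A_{k'})\le6d\,e^{3d\sqrt x}\big(\operatorname{tail}_r(\mathbf A_k)+2M_d\big)+2M_d .$$

*Proof* Let $p$ have degree at most $d$ and $\max_{[0,k]}|p|=1$. By Markov's inequality, $|p|\ge1/2$ on a subinterval of length $k/(4d^2)$. This subinterval contains at least $k/(8d^2)$ of the integers $1,\dots,k$. Together with Chebyshev's inequality, this gives
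$$\sum_{l\le k'}p(l)^2\le(1+x)k\,e^{4d\sqrt x}\le32d^2e^{6d\sqrt x}\sum_{l\le k}p(l)^2 .$$
Let $\mathbf P$ project onto the $r$ leading right singular vectors of $\mathbf A_k$. Apply the inequality between the outer terms to each component of the Taylor polynomial of degree $d-1$ of $(\mathbf I-\mathbf P)\mathbf f$. The remainder contributes at most $2M_d$ to the norms at $k$ and at $k'$. □

**Lemma 3** *Let $1\le d\le R$, $k_0\ge4d^2$, $x\ge1/(2d^2)$ and $K=27d^2e^{3d\sqrt x}$. Suppose $\varepsilon_k\le2M_d$. Then for each integer $\ell\ge1$ there is $k'\ge\min\{L,k+\ell\theta xL/4\}$ with $\varepsilon_{k'}\le2K^{d+\ell}M_d$.*

*Proof* We maintain a triple $(l,\eta,r)$ satisfying
$$\eta\ge2M_d,\qquad\varepsilon_l\le\eta,\qquad\sigma_{r+1}(\mathbf A_l)\le\eta,\qquad 0\le r\le d.$$
By (1), we can start with $(k,2M_d,d)$. If $r\ge1$ and $\sigma_r(\mathbf A_l)\le K\eta$, replace the triple by $(l,K\eta,r-1)$.

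Otherwise put $l'=\min\{L,l+\lfloor k_0x\rfloor\}$. By (1), $\operatorname{tail}_r(\mathbf A_l)\le\sqrt{d+1}\,\eta$. Lemma 2 gives
$$\xi:=\operatorname{tail}_r(\mathbf A_{l'})\le19d^2e^{3d\sqrt x}\eta,$$
so $\varepsilon_l^2+2\xi^2\le K^2\eta^2$. Lemma 1 applies, and we may replace the triple by $(l',K\eta,r)$.

There are at most $d$ replacements of the first kind. Stop after $\ell$ of the second kind, and note that $\lfloor k_0x\rfloor\ge k_0x/2\ge\theta xL/4$. □

*Proof of Theorem 3* (a) We have $\varepsilon_{k_0}\le2M_d$. If $k_0\ge4d^2$, apply Lemma 3 with $k=k_0$, $x=4/\theta$ and $\ell=1$. Otherwise $L\le8d^2/\theta$, and (5) suffices.

(b) Let $J=\{2D,4D,8D,\dots\}\cap[1,R/2]$. Since $\sum_{j/2<i\le j}i^{-2}\le1/j$ for even $j$, the hypothesis gives $\sum_{j\in J}\gamma_j^2/j\ge C$. Delete from $J$ the indices with $\gamma_j<8\log(108j^2)$. Their total contribution is bounded by an absolute constant. For a suitable $C$, the remaining set therefore satisfies
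$$\sum_{j\in J}\gamma_j^2/j\ge4608/\theta.\tag{8}$$

Let $j_*=\max J$, and suppose first that $k_0\ge16j_*^2$. For $j\in J$ apply Lemma 3 with $d=\ell=2j$ and $x=(\gamma_j/(48j))^2$. Then $x\ge1/(2d^2)$ and $K\le e^{\gamma_j/4}$, so
$$K^{d+\ell}\le e^{j\gamma_j}\le M_j/M_{2j}.$$
Thus an error of at most $2M_{2j}$ remains at most $2M_j$ for at least $\theta L\gamma_j^2/(4608j)$ further slices, or until the stream ends. Start from $\varepsilon_{k_0}\le2M_R$ and use the elements of $J$ in decreasing order. Each is at most half the preceding one, so the estimates can be chained. By (8) we reach the last slice, with error at most $2M_D$.

If $k_0<16j_*^2$, then $L\le32j_*^2/\theta$, while (8) implies $\gamma_{j_*}^2\ge4608/\theta$. Hence $\sqrt L\le j_*\gamma_{j_*}\le M_{j_*}/M_{2j_*}$, and (5) gives the claim. □

## 5 Lower bounds

We construct a family of curves $\mathbf f:[0,1]\to\mathbb R^{R+1}$, polynomial in $\tau$ and in a parameter $\mathbf s\in[0,1]^R$. We then show that for some $\mathbf s$ the algorithm loses the first coordinate completely. The dependence on $\mathbf s$ is usually suppressed.

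### 5.1 The limit of fine sampling

Write $\|g\|_{[\tau]}$ for the $L^2(0,\tau)$ norm of a scalar or vector function. Let $\sigma_r(\tau)^2$ be the eigenvalues of $\mathbf C(\tau)=\int_0^\tau\mathbf f\mathbf f^\top$ in decreasing order. They are continuous and nondecreasing in $\tau$.

**Lemma 4** *Suppose $\sigma_R(\theta)>\sigma_{R+1}(\theta)$ for all $\mathbf s$. For $\tau\in[\theta,1]$, the matrix $\mathbf X_{\lfloor\tau L\rfloor}^\top\mathbf X_{\lfloor\tau L\rfloor}$ converges as $L\to\infty$ to a matrix $\mathbf G(\tau)\preceq\mathbf C(\tau)$ of rank $R$, which is continuous in $(\mathbf s,\tau)$.*

*Proof* The Riemann sums $\mathbf A_{\lfloor\tau L\rfloor}^\top\mathbf A_{\lfloor\tau L\rfloor}$ converge to $\mathbf C(\tau)$. Put $\mathbf G_k=\mathbf X_k^\top\mathbf X_k$. By the gap assumption, $\mathbf G_{k_0}$ converges to the rank-$R$ truncation of $\mathbf C(\theta)$, which is continuous in $\mathbf s$.

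By (2) and (4), for large $L$ all $\mathbf G_k$ lie in a fixed compact set of positive semidefinite matrices of rank $R$. Near this set the smallest eigenvalue is simple, so it and its spectral projector $\mathbf Z(\mathbf G)$ are smooth. Taylor expansion of the update gives
$$\mathbf G_k=\mathbf G_{k-1}+L^{-1}\big(\mathbf f\mathbf f^\top-(\mathbf f^\top\mathbf Z\mathbf f)\mathbf Z\big)+O(L^{-2}),$$
where $\mathbf f=\mathbf f(k/L)$ and $\mathbf Z=\mathbf Z(\mathbf G_{k-1})$. This is a consistent one-step method for a differential equation whose right-hand side, after a smooth cutoff outside the compact set, is globally Lipschitz. Convergence and continuous dependence follow. The limit stays in the compact set, and (2) gives $\mathbf G\preceq\mathbf C$. □

The limiting equation is the dynamical low-rank approximation [15] of $\mathbf C(\tau)$. Put
$$\varepsilon(\tau)^2=\operatorname{tr}\big(\mathbf C(\tau)-\mathbf G(\tau)\big)=\lim_{L\to\infty}\varepsilon_{\lfloor\tau L\rfloor}^2 .$$
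Since $[0,1]^R\times[\theta,1]$ is simply connected, $\mathbf G$ has a unit null vector $\mathbf z(\mathbf s,\tau)$ that is continuous on this set. It satisfies
$$\|\mathbf z(\mathbf s,\tau)^\top\mathbf f\|_{[\tau]}\le\varepsilon(\tau).\tag{9}$$

Fix $\kappa=\min\{\delta/2,1/100\}$. We call a subspace $H$ of dimension $r\le R$ *dominant at $\tau$* if its orthogonal projector satisfies
$$\|(\mathbf I-\mathbf P_H)\mathbf f\|_{[\tau]}\le\kappa\,\sigma_r(\tau).$$
In that case $\sum_{j>r}\sigma_j(\tau)^2\le\kappa^2\sigma_r(\tau)^2$.

**Lemma 5** *Assume the hypothesis of Lemma 4.*

*(a) Suppose that at each $\tau\in[a,b]\subset[\theta,1]$ some subspace of dimension $r$ is dominant, and that $\varepsilon(a)\le\sigma_r(a)/2$. Then $\varepsilon(\tau)^2\le\varepsilon(a)^2+6\kappa^2\sigma_r(\tau)^2$ on $[a,b]$.*

*(b) If $H$ has dimension $r$ and is dominant at $\tau$, and $\varepsilon(\tau)\le4\kappa\sigma_r(\tau)$, then $\|\mathbf P_H\mathbf z\|\le6\kappa$.*

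*Proof* (a) Divide $[a,b]$ at the points $a=a_0<a_1<\cdots$ at which $\sigma_r^2$ doubles. Assume inductively that $\varepsilon(a_l)^2\le\varepsilon(a)^2+4\kappa^2\sigma_r(a_l)^2$. For $\tau$ in the piece starting at $a_l$,
$$\varepsilon(a_l)^2+2\kappa^2\sigma_r(\tau)^2\le(1/4+8\kappa^2)\sigma_r(a_l)^2<\sigma_r(a_l)^2 .$$
Lemma 1 thus applies for large $L$, and in the limit it gives $\varepsilon(\tau)^2\le\varepsilon(a_l)^2+2\kappa^2\sigma_r(\tau)^2$. This proves both the induction step and the claim.

(b) By Weyl's inequality, $\|\mathbf x^\top\mathbf f\|_{[\tau]}\ge(1-\kappa)\sigma_r(\tau)\|\mathbf x\|$ for $\mathbf x\in H$. Taking $\mathbf x=\mathbf P_H\mathbf z$ and using (9), we obtain $(1-\kappa)\|\mathbf P_H\mathbf z\|\le5\kappa$. □

### 5.2 The construction

Assume (7). Fix an integer $m\ge4$ with $\sin^2(\pi/m)\le\theta$. For $i\ge1$ define
$$d_i=m(D+i),\qquad b_i=m\gamma_{2d_i}+d_i^{1/4},\qquad\alpha_i=d_i\sup_{j\ge i}\frac{b_j}{d_j},\qquad\beta_i=\frac{50\alpha_i}{d_i}.$$
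Since $b_i$ is nondecreasing, $(b_j/d_j)^2\le2\sum_{l\ge j}(b_l/d_l)^2/(D+l)$. It follows that
$$\sum_i(\alpha_i/d_i)^2\le2\sum_l(b_l/d_l)^2\le16m^2c+8D^{-1/2}.$$
The sequence $\alpha_i/d_i$ is nonincreasing. The sequence $\alpha_i=\max\{b_i,\alpha_{i+1}d_i/d_{i+1}\}$ is nondecreasing and at least $d_i^{1/4}$. Choosing $c$ small and $D_0\ge10^4$ large, we therefore have
$$\beta_i\le0.01,\qquad\sum_i\sinh^2\beta_i\le1-\theta,\qquad\alpha_i\le\alpha_{i+1}\le1.01\alpha_i,\qquad10d_i^3\le e^{\alpha_i/10}.\tag{10}$$
In particular, $\alpha_i\le d_i$ and $\sum_ie^{-\alpha_i}\le1/(4m^2)$. Below we increase $D_0$ further, depending only on $m$ and $\kappa$. Constants in $O(\cdot)$ depend only on $m$.

Define the times
$$t_0=t_1=1,\qquad t_{i+1}=t_i-\sinh^2\beta_i,\qquad\tau_i(\varphi)=t_{i+1}+\sinh^2(\beta_i\varphi/100),$$
and put $w_i=\tau_i(97)$, $u_i=\tau_i(99)$ and $w_0=1$. Thus $\theta\le t_{i+1}<w_i<u_i<t_i=\tau_i(100)$, and larger indices come earlier in time. For $0\le\varphi'\le\varphi\le100$,
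$$\tau_i(\varphi)-\tau_i(\varphi')\ge\frac{\alpha_i^2}{4d_i^2}(\varphi^2-\varphi'^2),\qquad\tau_i'(\varphi)\le\frac{51\alpha_i^2}{d_i^2}\le2(t_i-u_i).\tag{11}$$

Define the amplitudes
$$\nu_1=\tfrac12\,7^{-d_1}M_{d_1+1},\qquad\nu_{i+1}=\nu_ie^{-97\alpha_i},\qquad\mu_i=\nu_ie^{-2\alpha_i},$$
and the polynomials
$$p_i(\tau)=T_{mi}(1-2\tau),\qquad h_i(\tau)=\nu_ie^{-100\alpha_i}\,T_{d_i}\big(1+2(\tau-t_{i+1})\big),\qquad h_0=0,$$
$$q_i(\tau)=\sqrt{\alpha_i}\Big(1+2s_i\frac{\tau-t_i}{t_i-u_i}\Big),\qquad\mathbf v_i(\tau)=q_i(\tau)\mathbf e_i+\mathbf e_{i+1}.$$
The family of curves is
$$\mathbf f=\sum_{i=1}^{R+1}\mu_ip_i\,\mathbf e_i+\sum_{i=1}^{R}h_i\,\mathbf v_i.\tag{12}$$

The first sum separates the singular values on the initial segment. The polynomial $h_i$ is negligible until time $t_{i+1}$ and then grows rapidly. During $[u_i,t_i]$, the direction of $\mathbf v_i$ stays fixed if $s_i=0$ and makes almost a half turn if $s_i=1$.

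**Lemma 6** *The coefficient of $\tau^k$ in $\mathbf f$ has norm at most $M_k$.*

*Proof* By (11), $\|\mathbf v_i(\tau)\|\le d_i^3$ for complex $|\tau|\le1$. The terms of (12) with index $i$ have degree at most $d_i+1$, and their sum has norm at most $\nu_i7^{d_i}$ on the unit circle. By Cauchy's estimate, the same bound holds for its coefficients. Since $97\alpha_i\ge m\gamma_{2d_i}+m\log7+\log2$, induction gives $\nu_i7^{d_i}\le2^{-i}M_{d_i+1}$. Sum over the indices with $d_i+1\ge k$. □

**Lemma 7** *The polynomial $h_i$ is positive and increasing on $[t_{i+1},1]$, and $h_i(t_i)\ge\nu_i/2$. Furthermore:*

*(a) $|h_i|\le\nu_ie^{-100\alpha_i}\le\mu_{i+1}e^{-0.9\alpha_{i+1}}$ on $[0,t_{i+1}]$, and $|h_i|\le\mu_ie^{-\alpha_i}$ on $[0,w_i]$.*

*(b) For $97\le\varphi\le100$, the norm of $h_i$ in $L^2(t_{i+1},\tau_i(\varphi))$ is at least $\nu_ie^{(\varphi-100.5)\alpha_i}$.*

*(c) If $1\le r<j$, then $|h_j|\le\nu_re^{-7\alpha_r-7\alpha_j}$ on $[0,t_{r-1}]$.*

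*(d) If $\tau\in[u_i,t_i]$, then $\|(q_i-q_i(\tau))h_i\|_{[\tau]}\le13\alpha_i^{-1/2}\|h_i\|_{[\tau]}$.*

*Proof* We have $h_i(\tau_i(\varphi))=\nu_ie^{-100\alpha_i}\cosh(\alpha_i\varphi)$, and $|T_{d_i}|\le1$ on $[-1,1]$. Together with (10), this gives the first assertions and (a).

(b) By (11), the interval $[\tau_i(\varphi-1/4),\tau_i(\varphi)]$ has length at least $d_i^{-2}$. On it, $h_i\ge\frac12\nu_ie^{(\varphi-100.25)\alpha_i}$. Now use (10).

(c) Let $r'=\max\{r-1,1\}$, $S=\alpha_r+\dots+\alpha_j$ and $S'=\alpha_{r'}+\dots+\alpha_j$. Then $S'\le1.5S$ and $\alpha_j\le0.51S$. For $r'\le l\le j$,
$$\frac{\alpha_ld_j}{d_l}=\alpha_l+\frac{(j-l)\alpha_l}{D+l}\le\alpha_l+\frac{S'}{D+l}.$$
Since $t_{r-1}-t_{j+1}=\sum_{l=r'}^j\sinh^2\beta_l$, we obtain
$$2d_j\sqrt{t_{r-1}-t_{j+1}}\le101\Big(\sum_{l=r'}^j\frac{\alpha_l^2d_j^2}{d_l^2}\Big)^{1/2}\le101\big(\sqrt{\alpha_jS'}+S'D^{-1/2}\big)\le90S.$$
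Also $\nu_je^{-100\alpha_j}\le\nu_re^{-97S}$. Hence $|h_j|\le\nu_re^{-7S}$ on $[0,t_{r-1}]$.

(d) Put $\lambda=2(t_i-u_i)/\alpha_i$. By (11), $h_i(t)\le2h_i(t')e^{-(t'-t)/\lambda}$ for $t_{i+1}\le t\le t'\le t_i$. Divide $[t_{i+1},\tau]$ into pieces of length $\lambda$, starting from the right, and translate each into the rightmost piece. This gives
$$\int_{t_{i+1}}^\tau(\tau-t)^2h_i(t)^2\,dt\le4\lambda^2\|h_i\|_{[\tau]}^2\sum_{k\ge0}(k+1)^2e^{-2k}\le9\lambda^2\|h_i\|_{[\tau]}^2 .$$
As $|q_i'|\le2\sqrt{\alpha_i}/(t_i-u_i)$, this interval contributes at most $12\alpha_i^{-1/2}\|h_i\|_{[\tau]}$. The interval $[0,t_{i+1}]$ contributes at most $2d_i^3\nu_ie^{-100\alpha_i}$, which is less than $\alpha_i^{-1/2}\|h_i\|_{[\tau]}$ by (b). □

### 5.3 Dominant subspaces

Let $H_r=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_r)$, with $H_0=\{\mathbf 0\}$. For $1\le r\le R$, the $r$th coordinate of $\mathbf f$ is $f_r=\mu_rp_r+h_{r-1}+q_rh_r$. Lemma 7(a) gives
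$$|f_r-\mu_rp_r|\le\mu_re^{-\alpha_r/2}\quad\text{on }[0,w_r].\tag{13}$$
Let $\mathbf g_r$ be the sum of the terms of (12) with index greater than $r$. Then
$$\mathbf F_r:=(\mathbf I-\mathbf P_{H_{r-1}})\mathbf f=(\mu_rp_r+h_{r-1})\mathbf e_r+h_r\mathbf v_r+\mathbf g_r,\tag{14}$$
and Lemma 7(c) and (10) give
$$\|\mathbf g_r\|\le2\nu_{r+1}+\nu_re^{-7\alpha_r}\sum_{j>r}d_j^3e^{-7\alpha_j}\le\mu_re^{-\alpha_r}\quad\text{on }[0,t_{r-1}].\tag{15}$$
For $r\ge2$ we also have $\mathbf F_r=h_{r-1}\mathbf e_r+\mathbf g_{r-1}$. Consequently,
$$\|\mathbf F_r\|\le2\mu_r\ \text{ on }[0,\theta],\qquad\|\mathbf F_r\|\le\mu_{r-1}\ \text{ on }[0,w_{r-1}]\text{ if }r\ge2.\tag{16}$$

**Lemma 8** *For $1\le r\le R$ we have $\sigma_r(\theta)\ge\mu_r/(2m)$. If $\tau\in[\theta,w_{r-1}]$ and $\mathbf v\perp H_{r-1}$ is a unit vector, then $\sigma_r(\tau)\ge\|\mathbf v^\top\mathbf f\|_{[\tau]}/(48m^2)$.*

*Proof* Substitute $\tau=\sin^2(\omega/2)$, so that $p_i=\cos(mi\omega)$ and $d\tau=\frac12\sin\omega\,d\omega$. These cosines are orthogonal on $[0,\pi]$ and on $[\pi/m,2\pi/m]$. On the latter interval, $\tau\le\theta$ and $\sin\omega\ge2/m$. Hence
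$$\|\mathbf x\|/m\le\Big\|\sum_ix_ip_i\Big\|_{[\theta]}\le\Big\|\sum_ix_ip_i\Big\|_{[1]}\le\|\mathbf x\|.$$
For $k\le R$, put $\psi=\sum_{i\le k}x_if_i$ and $\mathbf x'=(\mu_ix_i)_{i\le k}$. By (13) and the Cauchy–Schwarz inequality,
$$\|\mathbf x'\|/(2m)\le\|\psi\|_{[\theta]}\le\|\psi\|_{[w_k]}\le2\|\mathbf x'\|.$$
Taking $k=r$ proves the first claim.

Let $\eta=\|\mathbf v^\top\mathbf f\|_{[\tau]}$. If $\eta\le24m\mu_r$, the second claim follows from the first. Otherwise take $k=r-1$ and put $\zeta=\|\psi+x_r\mathbf v^\top\mathbf f\|_{[\tau]}$. The triangle inequality on $[0,\theta]$, with (16), and on $[0,\tau]$ gives
$$\zeta\ge\frac{\|\mathbf x'\|}{2m}-\frac{\eta|x_r|}{12m},\qquad\zeta\ge\eta|x_r|-2\|\mathbf x'\|.$$
Thus $(6m+1)\zeta\ge\|\mathbf x'\|+\eta|x_r|/2$. By (16), $\mu_i\ge\eta$ for $i<r$, so the right-hand side is at least $\frac\eta2\|(x_1,\dots,x_r)\|$. The max–min principle finishes the proof. □

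**Lemma 9** *If $D_0$ is large enough, the following hold for $1\le r\le R$ and all $\mathbf s$.*

*(a) $H_r$ is dominant on $[\theta,t_{r+1}]$. If $s_r\in\{0,1\}$, it is dominant on $[\theta,u_r]$.*

*(b) $H_{r-1}+\operatorname{span}(\mathbf v_r(\tau))$ is dominant at each $\tau\in[u_r,t_r]$.*

*(c) $H_r$ is dominant on $[t_r,t_{r-1}]$.*

*Proof* Since $\alpha_r\ge D^{1/4}$, it suffices to bound the part of $\mathbf f$ outside the subspace by $O(\alpha_r^{-1/2})\sigma_r(\tau)$. For $H_r$ that part is $h_r\mathbf e_{r+1}+\mathbf g_r$. By (15) and Lemma 8, we only need to bound $\|h_r\|_{[\tau]}$ in (a) and (c).

(a) For $\tau\le t_{r+1}$, use Lemmas 7(a) and 8. If $s_r\in\{0,1\}$, then $|q_r|\ge\sqrt{\alpha_r}$ on $[0,u_r]$. So for $\tau\in[\theta,u_r]$, Lemma 8 gives
$$\sqrt{\alpha_r}\,\|h_r\|_{[\tau]}\le\|f_r\|_{[\tau]}+2\mu_r=O(\sigma_r(\tau)).$$

(b) Lemma 7(b) gives $\|h_r\|_{[\tau]}\ge\mu_re^{\alpha_r/2}$. By (14), (15) and Lemma 7(d),
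$$\|\mathbf F_r-h_r\,\mathbf v_r(\tau)\|_{[\tau]}\le13\alpha_r^{-1/2}\|h_r\|_{[\tau]}+3\mu_r\le14\alpha_r^{-1/2}\|h_r\|_{[\tau]},\tag{17}$$
where $\mathbf v_r(\tau)$ is held fixed in the integral. This bounds the part outside the subspace. Since $\|\mathbf v_r(\tau)\|\ge1$, the unit vector $\mathbf v$ in its direction has $\|\mathbf v^\top\mathbf f\|_{[\tau]}\ge\|h_r\|_{[\tau]}/2$. Apply Lemma 8.

(c) As $q_r(t_r)=\sqrt{\alpha_r}$, (17) gives $\|f_r\|_{[t_r]}\ge\frac12\sqrt{\alpha_r}\|h_r\|_{[t_r]}$. On $[t_r,1]$ we have $q_r\ge\sqrt{\alpha_r}$, $h_r\ge\nu_r/2$ and $h_{r-1}\ge0$, so
$$f_r\ge h_{r-1}+\tfrac12\sqrt{\alpha_r}\,h_r.\tag{18}$$
Hence $\|f_r\|_{[\tau]}\ge\frac12\sqrt{\alpha_r}\|h_r\|_{[\tau]}$, and Lemma 8 settles the case $\tau\le w_{r-1}$.

If $r\ge2$ and $w_{r-1}\le\tau\le t_{r-1}$, then (18) and Lemmas 7(b) and 8 give
$$\sigma_r(\tau)\ge\sigma_r(w_{r-1})\ge\nu_{r-1}e^{-3.5\alpha_{r-1}}/(48m^2).$$
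On the other hand, $\|h_r\|_{[\tau]}\le\nu_{r-1}e^{-7\alpha_{r-1}-7\alpha_r}$ by Lemma 7(c). □

Part (a) with $r=R$, together with $\sigma_R(\theta)>0$, verifies the hypothesis of Lemma 4.

**Lemma 10** *For $1\le r\le R$, the inequality $\varepsilon(\tau)\le4\kappa\sigma_r(\tau)$ holds in each of the following cases:*

*(a) $\tau\in[\theta,t_{r+1}]$;*

*(b) $\tau\in[\theta,t_r]$ and $s_r\in\{0,1\}$;*

*(c) $\tau\in[t_r,t_{r-1}]$ and at least one of $s_r,\dots,s_R$ belongs to $\{0,1\}$.*

*Proof* Initially, $\varepsilon(\theta)=\sigma_{R+1}(\theta)\le\kappa\sigma_r(\theta)$. In cases (a) and (b), Lemmas 5(a) and 9 therefore give $\varepsilon(\tau)^2\le7\kappa^2\sigma_r(\tau)^2$.

We prove (c) by downward induction on $r$. If $s_r\in\{0,1\}$, we have just shown that $\varepsilon(t_r)^2\le7\kappa^2\sigma_r(t_r)^2$. Otherwise $r<R$, and the induction hypothesis and Lemma 9(c) give $\varepsilon(t_r)\le\sigma_{r+1}(t_r)\le\kappa\sigma_r(t_r)$. In both cases, Lemmas 5(a) and 9(c) give $\varepsilon(\tau)^2\le13\kappa^2\sigma_r(\tau)^2$ on $[t_r,t_{r-1}]$. □

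### 5.4 The degree argument

An eigenvector of a real symmetric matrix changes sign along a loop around a conical crossing [9, 14], whereas $\mathbf z$ is single-valued. The next lemma uses this known idea once at each level of the spectrum. Put $\Phi_r=(z_{r+1},\dots,z_{R+1})$.

**Lemma 11** *Let $1\le r\le R$ and fix $s_1,\dots,s_{r-1}$. At $\tau=t_r$, the map $(s_r,\dots,s_R)\mapsto\Phi_r$ has no zero on the boundary of $[0,1]^{R-r+1}$ and has odd degree.*

*Proof* By Lemmas 5(b), 9(c) and 10(c), $\|\mathbf P_{H_r}\mathbf z\|\le6\kappa<1$ on that boundary for all $\tau\in[t_r,t_{r-1}]$. So $\Phi_r\ne\mathbf 0$ there. We compute the parity of the degree by downward induction on $r$.

Let $Y=[0,1]^{R-r}$ be the cube of $(s_{r+1},\dots,s_R)$. For $(s_r,\tau)\in[0,1]\times[t_{r+1},t_r]$, the map $\Phi_{r+1}$ has no zero on $\partial Y$. Its degree on $Y$ is thus independent of $(s_r,\tau)$, and it is odd by the induction hypothesis. If $r=R$, then $Y$ is a point and $\Phi_{R+1}$ has no components; we count the point as a zero of degree one.

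Let $\Gamma$ be the path along three sides of this rectangle,
$$(0,t_r)\to(0,t_{r+1})\to(1,t_{r+1})\to(1,t_r).$$
At each point of $\Gamma$, Lemma 9 provides a dominant subspace $H$ that is a hyperplane of $H_{r+1}$. By Lemmas 5(b) and 10(a),(b), $\|\mathbf P_H\mathbf z\|\le6\kappa$ throughout $Y$.

Let $\bar q$ be $q_r$ with $s_r=1$, and let $\mathbf n(s_r,\tau)$ be the unit vector in the direction of
$$s_r\big(\mathbf e_r-\bar q(\tau)\mathbf e_{r+1}\big)+(1-s_r)\mathbf e_{r+1}.$$
It is continuous, and along $\Gamma$ it satisfies $\|\mathbf P_H\mathbf n\|\le\alpha_r^{-1/2}\le\kappa$. Indeed, there are three cases:

- If $\tau<u_r$, then $H=H_r$ and $\bar q\le-\sqrt{\alpha_r}$.
- If $\tau\ge u_r$ and $s_r=0$, then $\mathbf n=\mathbf e_{r+1}$ and $\mathbf v_r=\sqrt{\alpha_r}\,\mathbf e_r+\mathbf e_{r+1}$.
- If $\tau\ge u_r$ and $s_r=1$, then $\mathbf n\perp H$.

At a zero of $\Phi_{r+1}$ over $\Gamma$, both $\mathbf z$ and $\mathbf n$ are unit vectors in $H_{r+1}$ whose components in the hyperplane $H$ are at most $6\kappa$. Hence $|\mathbf n^\top\mathbf z|\ge1-72\kappa^2>1/2$. Let $k_+$ and $k_-$ be the degrees of $\Phi_{r+1}$ on the parts of the interior of $Y$ where $\mathbf n^\top\mathbf z>0$ and $\mathbf n^\top\mathbf z<0$. By homotopy invariance, both are constant along $\Gamma$. By additivity, $k_++k_-$ is odd.

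At the start of $\Gamma$ we have $\mathbf n=\mathbf e_{r+1}$. At its end $\bar q=\sqrt{\alpha_r}$, so $\|\mathbf n+\mathbf e_{r+1}\|\le\kappa$. The zeros of $\Phi_{r+1}$ with $z_{r+1}>0$ therefore have degree $k_+$ at $(0,t_r)$ and degree $k_-$ at $(1,t_r)$.

Finally, let $\tau=t_r$ and consider $\Phi_r=(z_{r+1},\Phi_{r+1})$ on $[0,1]\times Y$. Compute the degree of $\Phi_r/\|\Phi_r\|$ on the boundary at the point $(1,0,\dots,0)$. The preimage consists of the zeros of $\Phi_{r+1}$ with $z_{r+1}>0$. There are none on $[0,1]\times\partial Y$, and the two remaining faces contribute $\pm k_+$ and $\pm k_-$. The total is odd. For $r=R$, this says that $z_{R+1}$ has opposite signs at $s_R=0$ and $s_R=1$. □

We can now prove the remaining results of Sect. 3.

*Proof of Theorem 2* By Lemma 11 with $r=1$, there is an $\mathbf s$ with $\mathbf z(\mathbf s,1)=\pm\mathbf e_1$. Fix this $\mathbf s$. Lemma 9(c) and (9) give
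$$\|\mathbf f-f_1\mathbf e_1\|_{[1]}\le\kappa\|\mathbf f\|_{[1]},\qquad\varepsilon(1)\ge\|f_1\|_{[1]}\ge(1-\kappa)\|\mathbf f\|_{[1]}.$$
By Lemma 8, $\alpha_1\le d_1$ and $M_{j+1}\le M_j/2$,
$$\|\mathbf f\|_{[1]}\ge\frac{\mu_1}{2m}\ge\frac{(7e^2)^{-d_1}}{4m}M_{d_1+1}>M_{8d_1+1}\ge M_{17mD}.$$

Since $R^{N-1}\ge R+1$, we can place the coordinates of $\mathbf f$ in distinct entries of the leading $R\times\dots\times R$ block of a slice and set all other entries to zero. The resulting curve belongs to $\mathscr F$ by Lemma 6, and $\mathrm{sp}(\mathcal A)=0$. The samples of $f_1\mathbf e_1$ form a tensor of rank one. As $L\to\infty$, we have $\mathrm{Err}=\varepsilon_L\to\varepsilon(1)$, and the discrete norms converge to the integral norms. Since $\kappa<\delta$, the theorem follows with $C=17m$. □

*Proof of Theorem 1* If the series diverges, Theorem 3(b) gives $\limsup_RW_R\le2M_D$ for every $D$. If it converges, (7) holds for some $D\ge D_0$, and Theorem 2 with $\delta=1/2$ gives $W_R\ge M_{CD}/2$ for every $R\ge2$. □

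*Proof of Corollary 1* Here $\gamma_j=\log\rho$, so (7) holds with $D$ at most a constant multiple of $\log^2\rho$. Theorem 2 gives $W_R\ge\rho^{-C\log^2\rho}$.

Next, let $P_j$ be the Legendre polynomials. The coefficients of $P_j(1-2\tau)$ are at most $7^j$ in modulus, so
$$\mathbf f(\tau)=\frac{M_R}{7^R(R+1)}\sum_{j=0}^RP_j(1-2\tau)\,\mathbf e_{j+1}$$
defines a curve in $\mathscr F$ when embedded as above. By orthogonality, $\sigma_{R+1}(1)=M_R7^{-R}/((R+1)\sqrt{2R+1})\ge\rho^{-6R}$. Hence also $W_R\ge\rho^{-6R}$, which completes the lower bound.

For the upper bound take $D=\lfloor c_1R_*\rfloor$, where $0<c_1\le1/8$. If $D\ge1$, then $2D\le R/4$ and
$$\sum_{D<j\le2D}(\gamma_j/j)^2\ge\frac{\log^2\rho}{4D}\ge\frac1{4c_1}.$$
For small $c_1$, Theorem 3(b) gives $W_R\le2\rho^{-c_1R_*/2}$. If $D=0$, Theorem 3(a) with $d=1$ gives $W_R\le e^C\rho^{-1}\le e^C\rho^{-c_1R_*}$. □

## 6 Conclusions and future work

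For equispaced samples of the classes $\mathscr F$, with a fixed initial fraction and spatial ranks at most $R$, iT-HOSVD and iST-HOSVD converge uniformly in the data and the sampling rate exactly when $\sum_j(\gamma_j/j)^2$ diverges. Thus the residual bounds of [19] cannot be replaced by a bound that tends to zero with the rank and depends only on a radius of analyticity and a bound for the data. Slower variation does help, since the worst-case error keeps decreasing geometrically up to a rank of order $\log^2\rho$.

Two questions remain. The constants in the exponents of Corollary 1 have not been optimized. Also, our curves depend on $R$, and we do not know whether a single analytic curve with values in a Hilbert space can keep the error of the incremental SVD away from zero at infinitely many ranks.

## References

1. Arora, R., Cotter, A., Livescu, K., Srebro, N.: Stochastic optimization for PCA and PLS. In: 50th Annual Allerton Conference on Communication, Control, and Computing, pp. 861–868 (2012)
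2. Baker, C.G., Gallivan, K.A., Van Dooren, P.: Low-rank incremental methods for computing dominant singular subspaces. Linear Algebra Appl. **436**(8), 2866–2888 (2012)
3. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
4. Brand, M.: Fast low-rank modifications of the thin singular value decomposition. Linear Algebra Appl. **415**(1), 20–30 (2006)
5. Chahlaoui, Y., Gallivan, K., Van Dooren, P.: Recursive calculation of dominant singular subspaces. SIAM J. Matrix Anal. Appl. **25**(2), 445–463 (2003)
6. De Lathauwer, L., De Moor, B., Vandewalle, J.: A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl. **21**(4), 1253–1278 (2000)
7. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
8. Desai, A., Ghashami, M., Phillips, J.M.: Improved practical matrix sketching with guarantees. arXiv:1501.06561 (2015)
9. Dieci, L., Pugliese, A.: Two-parameter SVD: coalescing singular values and periodicity. SIAM J. Matrix Anal. Appl. **31**(2), 375–403 (2009)
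10. Ehlich, H., Zeller, K.: Schwankung von Polynomen zwischen Gitterpunkten. Math. Z. **86**, 41–44 (1964)
11. Fareed, H., Singler, J.R.: Error analysis of an incremental POD algorithm for PDE simulation data. arXiv:1803.06313 (2018)
12. Feppon, F., Lermusiaux, P.F.J.: A geometric approach to dynamical model order reduction. SIAM J. Matrix Anal. Appl. **39**(1), 510–538 (2018)
13. Ghashami, M., Liberty, E., Phillips, J.M., Woodruff, D.P.: Frequent directions: simple and deterministic matrix sketching. SIAM J. Comput. **45**(5), 1762–1792 (2016)
14. Herzberg, G., Longuet-Higgins, H.C.: Intersection of potential energy surfaces in polyatomic molecules. Discuss. Faraday Soc. **35**, 77–82 (1963)
15. Koch, O., Lubich, C.: Dynamical low-rank approximation. SIAM J. Matrix Anal. Appl. **29**(2), 434–454 (2007)
16. Sobral, A., Baker, C.G., Bouwmans, T., Zahzah, E.: Incremental and multi-feature tensor subspace learning applied for background modeling and subtraction. In: International Conference on Image Analysis and Recognition, pp. 94–103 (2014)
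17. Staykov, S.: Incremental SVD for large-scale dynamic matrices: accuracy, subspace stability, refresh strategies, and financial factor-based risk models. arXiv:2605.24514 (2026)
18. Vannieuwenhoven, N., Vandebril, R., Meerbergen, K.: A new truncation strategy for the higher-order singular value decomposition. SIAM J. Sci. Comput. **34**(2), A1027–A1052 (2012)
19. Zeng, C., Ng, M.K., Jiang, T.-X.: Incremental algorithms for truncated higher-order singular value decompositions. BIT Numer. Math. **64**, 4 (2024)
20. Zhang, Y.: An improved incremental singular value decomposition and new error bounds. arXiv:2204.05398 (2022)
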